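# Optimal Bounded Feedback for Identifying Almost Every Linear System at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how quickly a feedback experiment can identify the linear system $x_{t+1}=Ax_t+Bu_t+w_t$, stable or not. The state is observed, the noise is standard Gaussian, and the inputs lie in a compact set. The algorithm chooses its inputs and its stopping time, and may err with probability at most $\delta$ on any system. For each accuracy level, we find the constant $T^\star(A,B)$ such that the optimal stopping time is $(T^\star+o(1))\log(1/\delta)$ as $\delta\to0$. The lower and upper bounds hold in probability when $(A,B)$ is drawn from an arbitrary density. For stable systems, $T^\star$ is given by the stationary form of a control problem proposed by Jedra and Proutiere. On open sets of unstable systems, that problem gives the wrong value. We prove that a controller that has to learn the system sees the noise only through an all-pass filter built on the unstable eigenvalues, however long the experiment lasts, and we characterize the information matrices it can produce. The usual change-of-measure rate must also be reduced by an explicit entropy term. Scalar systems are solved in closed form.

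## I. Introduction

An identification experiment involves two decisions: which inputs to apply, and when to stop. For Linear Time Invariant (LTI) systems, input design is a classical subject [2], and finite-time guarantees for least squares along a single trajectory are now available [3]–[6]. They raise the question of the shortest experiment that delivers accuracy $\epsilon$ with confidence $1-\delta$.

Jedra and Proutiere [1] approached this question by a change of measure. They obtained problem-specific lower bounds for all systems, and expected these bounds to be tight. With $z_t=(x_t,u_t)$, their analysis suggests maximizing $\lambda_{\min}(\mathbb E\sum_t z_tz_t^\top)$ over feedback laws. They left open the design of policies that reach a reliable estimate in minimal time. Their proposal follows a principle familiar from bandit problems: the parameters are learned early, so a learner can eventually run the experiment that an oracle would choose.

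In this paper, we solve the design problem as $\delta\to0$, for standard Gaussian noise and inputs in a compact set, and we show that this principle can fail for unstable systems. Algorithms must be correct on every system. Our statements about information matrices and stopping times hold in probability when the system is drawn from any density, and so they disregard null sets of systems.

We first describe the experiments that a learner can run (Theorem 1). Let $\Pi$ be the spectral projector of $A$ onto its stable subspace, and let
$$b(z)=\pm\prod_{\lambda}\frac{1-\lambda z}{\lambda-z},$$
where the product runs over the unstable eigenvalues of $A$. A learner can produce exactly the long-run information matrices of the control problem
$$\hat y_{t+1}=A\hat y_t+\Pi Bu_t+b(A\Pi)\Pi\,\nu_t,\qquad \nu_t\sim\mathcal N(0,I_d),$$
shifted by a fixed matrix. An oracle faces the same problem with $b\equiv1$. Intuitively, the unstable modes are learned exponentially fast, but the state grows just as fast, so part of the stable state stays hidden forever.

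We then obtain the optimal constant $T^\star$, with a lower bound over all feedback policies and an algorithm that attains it (Theorem 2). For stable systems, and for almost every system as $\epsilon\to0$, it reduces to $2/(\epsilon^2\gamma^\star)$. Here $\gamma^\star$ is the best minimal eigenvalue in the above control problem, and it exceeds its open-loop counterpart by a factor of at most two. We exhibit an open set of systems where $\gamma^\star$ is strictly below the oracle value. For each $\epsilon\le1/10$, we exhibit another open set where $T^\star$ exceeds the gramian bound by a factor of order at least $1/\epsilon$.

## II. Related work

Without inputs, Lai and Siegmund [7] studied sequential estimation of a scalar non-explosive system, and Jedra and Proutiere [6] treat stable systems with a fixed budget and with fixed confidence. Finite-time bounds for unstable systems [4], [5] exclude unstable eigenvalues with several eigenvectors, for which least squares is inconsistent [5], [8]. Such systems form a null set, but a correct algorithm has to rule them out. Repeated unstable eigenvalues are the source of our entropy term.

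With inputs, Wagenmaker, Jamieson and Simchowitz [9], [10] obtain guarantees that are optimal up to constants for stable systems under a power constraint. Chatzikiriakos et al. [11] consider finitely many candidate systems. The closest work is that of Ito and Proutiere [12], who match lower and upper bounds up to constant factors for stable $A$, known $B$ and conditionally centered inputs, using a state reset. They list the fixed-confidence problem and the removal of resets as open. We address both, under an amplitude constraint, with unknown $B$, unrestricted feedback and no stability assumption. Unlike theirs, our results are asymptotic, and we make no claim of computational efficiency.

Exact constants in sequential design go back to Chernoff [13] and Garivier and Kaufmann [14]; see [15], [16] for problems with several correct answers. In those settings, a learner can track the oracle design.

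Several of our tools have precedents. Lower bounds for most parameters by counting are due to Rissanen [17]. The exponent in Lemma 2 is a volume exponent of the kind used in singular learning theory [18]. Mixture confidence sequences are due to Robbins [19], and the analysis of adaptive controllers under a Gaussian prior follows [20]. Nielsen and Whitby [21] describe the limit of recursive residuals in explosive autoregressions, and Lemma 3 is a counterpart that is uniform over feedback policies. Lemma 4 is a form of Bode's integral [22], and the factor two parallels the bound on Gaussian feedback capacity [23].

## III. Problem formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$
where $x_t\in\mathbb R^d$ and the $w_t$ are independent $\mathcal N(0,I_d)$ vectors. The inputs lie in a compact set $\mathcal U\subset\mathbb R^p$ with nonempty interior. Uncontrolled systems correspond to $p=0$. The parameter $\theta=[A\ B]$ is unknown. We write $z_t=(x_t,u_t)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a matrix $\Delta$ with $d+p$ columns, $\Delta_A$ denotes its first $d$ columns.

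Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$ and an independent random seed. An algorithm consists of $\mathcal F_t$-measurable inputs $u_t$ (its policy, which we continue after stopping), a stopping time $\tau$, and an $\mathcal F_\tau$-measurable estimate $\hat\theta$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-correct* if $\mathbb P_\theta(\tau<\infty,\ \|\hat\theta-\theta\|>\epsilon)\le\delta$ for every $\theta\in\mathbb R^{d\times(d+p)}$.

**Definition 2.** A system is *generic* if $A$ has no eigenvalue of modulus one, and its eigenvalues of modulus larger than one are simple.

Generic systems form an open set of full measure. For such a system, let $\Lambda$ be the set of unstable eigenvalues. Let $e_\lambda$ and $l_\lambda$ be right and left eigenvectors with $\|e_\lambda\|=l_\lambda^\top e_\lambda=1$, chosen conjugate for conjugate eigenvalues. Define
$$\Pi=I-\sum_{\lambda\in\Lambda}e_\lambda l_\lambda^\top,\qquad H=\sum_{\lambda\in\Lambda}\log|\lambda|,\qquad \Gamma=\sum_{i\ge0}A^i\Pi(A^i\Pi)^\top,$$
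$$\zeta_t=(\Pi x_t,u_t),\qquad M_t=\frac1t\sum_{s<t}\zeta_s\zeta_s^\top,\qquad V_t=I+\sum_{s<t}z_sz_s^\top .$$
An *information matrix* is a positive semidefinite matrix whose range lies in $\operatorname{ran}\Pi\times\mathbb R^p$. It is *nondegenerate* if its range is this whole space.

Let $\pi$ be the standard Gaussian law on parameters. We write $\mathbb P$ and $\mathbb E$ for the joint law in which $\theta\sim\pi$. By absolute continuity, convergence in $\mathbb P$-probability implies convergence in probability under any other density for $\theta$. Measurability is understood as universal measurability, which covers the suprema of Borel functions taken below. Constants $c,C$ may depend on the system and change from line to line.

## IV. Sample Complexity for a Given Excitation

In this section, we find the time needed for identification when $M_t$ is close to a given matrix. Section V determines which matrices can occur.

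### A. Typical Trajectories

Fix a generic $\theta$. Solving (1) gives
$$l_\lambda^\top x_s=\lambda^s\alpha_\lambda-q_{\lambda,s},\qquad q_{\lambda,s}=\sum_{i\ge0}\lambda^{-i-1}l_\lambda^\top(Bu_{s+i}+w_{s+i}),\qquad \alpha_\lambda=q_{\lambda,0}.\tag{2}$$
Let $\mathcal G_t$ be the event that $\|w_s\|$, $\|\zeta_s\|$ and $|q_{\lambda,s}|$ are at most $\log t$ for all $s\le t$ and $\lambda\in\Lambda$, and that
$$|\alpha_\lambda|\ge\frac1t\ \ (\lambda\in\Lambda),\qquad \sum_{s<t}\|w_s\|^2\le2dt,\qquad \Big\|\sum_{s<t}w_s\zeta_s^\top\Big\|\le t^{3/4}.$$

We check that $\mathbb P_\theta(\mathcal G_t)\to1$ uniformly over policies. Both $\|\zeta_s\|$ and $|q_{\lambda,s}|$ are bounded by a constant plus a geometrically weighted sum of the $\|w_i\|$, so they are uniformly sub-Gaussian. The last sum is a martingale with second moment $O(t)$.

To treat $\alpha_\lambda$, let $\varsigma$ be the first time at which $|l_\lambda^\top x_s|\ge R$. Whatever the past, this happens at the next step with probability at least some $p_R>0$, so $\varsigma$ has geometric tails. Moreover, $\mathbb E_\theta|q_{\lambda,\varsigma}|\le C$ with $C$ independent of $R$, and $|\alpha_\lambda|\ge|\lambda|^{-\varsigma}(R-|q_{\lambda,\varsigma}|)$. Hence $\mathbb P_\theta(|\alpha_\lambda|<1/t)\le C/(R-1)+o(1)$, and $R$ is arbitrary.

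From now on, work on $\mathcal G_t$ with $t$ large. For a real matrix or row vector $\Delta$ with $d+p$ columns, put
$$N^2=\sum_{s<t}\|\Delta z_s\|^2,\qquad m=\max_{\lambda\in\Lambda}|\lambda^t\alpha_\lambda|\,\|\Delta_Ae_\lambda\|,$$
with $m=0$ if $\Lambda$ is empty. By (2), $\Delta(z_s-\zeta_s)=\sum_\lambda(\lambda^s\alpha_\lambda-q_{\lambda,s})\Delta_Ae_\lambda$. It follows that
$$\sum_{s<t}\|\Delta(z_s-\zeta_s)\|\le Cm,\qquad m\le C(N+\|\Delta\|\log t).\tag{3}$$
The first bound sums geometric series. The second inverts the Vandermonde system given by the last $|\Lambda|$ values of $s$.

Let $f_\theta$ be the density of $x_1,\dots,x_t$ given the seed. For $\theta'=\theta+\Delta$, the log-likelihood ratio is
$$L_t(\theta')=\log\frac{f_\theta}{f_{\theta'}}=\frac{N^2}2-\sum_{s<t}\langle w_s,\Delta z_s\rangle .$$
Substituting $z_s=\zeta_s+(z_s-\zeta_s)$ and using (3), we get
$$-\mathrm{err}\le L_t(\theta')-\frac t2\operatorname{tr}(\Delta M_t\Delta^\top)\le\mathrm{err}+Cm^2,\tag{4}$$
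where $\mathrm{err}=t^{3/4}\|\Delta\|+Cm(1+\|\Delta\|)\log t$.

For a row vector $\Delta$, (3) shows that $\Delta V_t\Delta^\top=\|\Delta\|^2+N^2$ is within factors polynomial in $t$ of $\|\Delta\|^2+\sum_\lambda|\lambda|^{2t}|\Delta_Ae_\lambda|^2$. Comparing the determinants of these quadratic forms,
$$\log\det V_t=2Ht+O(\log t).\tag{5}$$

Finally, suppose that $M_t$ is close to a fixed nondegenerate matrix. Then $\|\Delta\|^2\le C\operatorname{tr}(\Delta M_t\Delta^\top)+C\max_\lambda\|\Delta_Ae_\lambda\|^2$. By (3), $t\|\Delta\|^2\le C(N^2+m^2)\le C(N^2+\|\Delta\|^2\log^2t)$, and therefore
$$\sqrt t\,\|\Delta\|+m\le CN.\tag{6}$$
We have shown:

**Lemma 1.** *For generic $\theta$, $\mathbb P_\theta(\mathcal G_t)\to1$ uniformly over policies. On $\mathcal G_t$ and for large $t$, (3)–(5) hold, locally uniformly in $\theta$. If $M_t$ is also close enough to a fixed nondegenerate information matrix, then (6) holds.*

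### B. Counting Systems with a Common Explosion

The alternatives that matter are those that share the unstable eigenpairs of $\theta$:
$$\mathrm{Alt}(\theta)=\{\theta'=[A'\ B']:\ A'e_\lambda=\lambda e_\lambda\ \text{ for all }\lambda\in\Lambda\}.$$
For such a $\theta'$, let $g_\lambda$ be the number of Jordan blocks of $A'$ at $\lambda$, and let $n_\lambda$ be the size of the smallest one. Given an information matrix $M$, define
$$K(\theta')=\tfrac12\operatorname{tr}\big((\theta'-\theta)M(\theta'-\theta)^\top\big),\qquad h(\theta')=\sum_{\lambda\in\Lambda}\Big(g_\lambda-\frac1{n_\lambda}\Big)\log|\lambda|,$$
and $J=K-h$. Note that $0\le h\le dH$ and $h(\theta)=0$. Let $\operatorname{rad}S$ be the radius of the smallest closed ball containing $S$. The identification rate will be
$$D(\theta,M)=\inf\{r>0:\operatorname{rad}S_r>\epsilon\},\qquad S_r=\{\theta'\in\mathrm{Alt}(\theta):J(\theta')\le r\},\tag{7}$$
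with $\inf\emptyset=\infty$. We now show that $h$ measures how many systems near $\theta$ have an explosion that $\theta'$ can imitate.

A system near $\theta$ has unstable eigenpairs $\xi=(\mu_\lambda,v_\lambda)_{\lambda\in\Lambda}$, normalized by $l_\lambda^\top v_\lambda=1$, close to $\xi^0=(\lambda,e_\lambda)_\lambda$. Let $\omega$ consist of its input matrix and the restriction of its state matrix to the fixed space $\operatorname{ran}\Pi$. The system and $(\xi,\omega)$ are smooth functions of each other, so their Lebesgue measures are locally comparable. For a small neighborhood $\Xi$ of $\xi^0$, let
$$Z_t(A'',\sigma)=\{\xi\in\Xi:\ \|(A''-\mu_\lambda I)v_\lambda\|\le|\lambda|^{-t}e^{\sigma t}\ \text{ for all }\lambda\}.$$

We estimate the volume of this set one eigenvalue at a time, for $A''$ near $A'$. Drop the index $\lambda$, and let $\eta$ be the tolerance. Set $k=1$ for a real eigenvalue, and $k=2$ for a conjugate pair, in which case $\mu$ and $v$ are complex.

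In a basis that puts the $\lambda$-part of $A'$ in Jordan form, delete the first column and the last row of each $\lambda$-block of $A'-\lambda I$. The remaining matrix is invertible. Block elimination therefore gives
$$A''-\mu I=E_1\operatorname{diag}(I_{d-g},\Sigma)E_2 ,$$
where $E_1,E_2$ are invertible and all factors are analytic in $(A'',\mu)$ near $(A',\lambda)$. At $A''=A'$, the matrix $\Sigma$ is diagonal, with one entry $\pm(\mu-\lambda)^j$ for each block of size $j$. By homogeneity in $v$, dropping the normalization $l^\top v=1$ changes volumes and tolerances only by constant factors.

If $A''=A'$ and $|\mu-\lambda|\le c\eta^{1/n}$, it suffices that the first $d-g$ coordinates of $E_2v$ be at most $c\eta$. These coordinates vanish at $(\mu,v)=(\lambda,e)$. So the volume is at least $c\eta^{k(d-g+1/n)}$.

Conversely, let $\phi(\mu)$ be the diagonal entry of $\Sigma$ that belongs to a smallest block. For fixed $\mu$, the admissible $v$ have volume at most $C\eta^{k(d-g)}\min(1,\eta/|\phi(\mu)|)^k$. By the Weierstrass preparation theorem, $|\phi(\mu)|\ge c\min_{i\le n}|\mu-\mu_i|^n$ for some points $\mu_i$ that depend on $A''$. Integrating over $\mu$ bounds the volume by $C\eta^{k(d-g+1/n)}\log(1/\eta)$.

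Multiplying these estimates over the eigenvalues gives:

**Lemma 2.** *Let $\theta$ be generic and $\theta'\in\mathrm{Alt}(\theta)$. For small $\Xi$, small $\sigma\ne0$ and large $t$,*
$$\operatorname{vol}Z_t(A',\sigma)\ge e^{t(h(\theta')-dH-C|\sigma|)},\qquad \operatorname{vol}Z_t(A'',\sigma)\le e^{t(h(\theta')-dH+C|\sigma|)},$$
*with $C=d^2+1$. The second bound is uniform over $A''$ in a fixed neighborhood of $A'$.*

Applying the first bound to a nearby alternative shows that $h$ is upper semicontinuous on $\mathrm{Alt}(\theta)$. Hence $S_r$ is compact when $M$ is nondegenerate. When $M$ is degenerate, $K$ vanishes on a line, and $D(\theta,M)=0$.

### C. Change-of-measure Argument

Fix a generic $\theta^0$, an information matrix $M^0$, and $r>D(\theta^0,M^0)$. The objects of the previous subsection now refer to $(\theta^0,M^0)$. Consider an $(\epsilon,\delta)$-correct algorithm, and let $t=\lfloor r^{-1}\log(1/\delta)\rfloor$. We show that few systems near $\theta^0$ are identified by time $t$ while $M_t$ is near $M^0$.

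Choose $r'<r$ and $\epsilon'>\epsilon$ with $\operatorname{rad}S_{r'}>\epsilon'$. The closed $\epsilon'$-balls centered in $S_{r'}$ have empty intersection, and by compactness so do finitely many of them. It therefore suffices to fix one $\theta'\in S_{r'}$ and study the event
$$\mathcal E=\{\tau\le t,\ \|\hat\theta-\theta'\|>\epsilon'\}.$$
Let $0<\sigma<\epsilon'-\epsilon$. Let $\mathcal O$ be a neighborhood of $\theta^0$, of diameter at most $\sigma$, on which $|\log|\mu_\lambda/\lambda||\le\sigma/2$. Put
$$\psi(\theta)=\mathbf 1_{\mathcal O}(\theta)\,\mathbb P_\theta\big(\mathcal E\cap\mathcal G_t\cap\{\|M_t-M^0\|\le\sigma\}\big),$$
where $\mathcal G_t$ and $M_t$ are those of $\theta$. Constants that multiply $\sigma$ below do not depend on $\sigma$.

**One alternative against many systems.** Let $\|\vartheta-\theta'\|\le\sigma$, so that $\mathbb P_\vartheta(\mathcal E)\le\delta$. Let $\mathcal N(\vartheta)$ be the set of $\theta\in\mathcal O$ whose eigenpairs satisfy $\|(\vartheta_A-\mu_\lambda I)v_\lambda\|\le|\mu_\lambda|^{-t}$. For these systems, $\Delta=\vartheta-\theta$ has $m\le C\log t$. By Lemma 1, the event in $\psi(\theta)$ then implies the $\mathcal F_t$-measurable event $\mathcal B_\theta$ on which
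$$\frac{f_\theta}{f_\vartheta}\le e^{t(K(\theta')+C\sigma)},\qquad \sum_{s<t}\|x_{s+1}-\theta z_s\|^2\le2dt,\qquad \det V_t\ge e^{2t(H-C\sigma)}.$$
If a trajectory belongs to both $\mathcal B_{\theta_1}$ and $\mathcal B_{\theta_2}$, the middle condition gives $\|(\theta_1-\theta_2)V_t^{1/2}\|^2\le Ct$. So the set of $\theta$ for which a given trajectory lies in $\mathcal B_\theta$ has volume at most $(Ct)^{d(d+p)/2}(\det V_t)^{-d/2}$. It follows that
$$\int_{\mathcal N(\vartheta)}\psi\,d\theta\le\mathbb E_\vartheta\Big[\mathbf 1_{\mathcal E}\int_{\mathcal O}\mathbf 1_{\mathcal B_\theta}\frac{f_\theta}{f_\vartheta}\,d\theta\Big]\le\delta\,e^{t(K(\theta')-dH+C\sigma)}.\tag{8}$$

**Averaging over alternatives.** We next cover $\mathcal O$ evenly by sets $\mathcal N(\vartheta)$. Let $P_\lambda$ be the spectral projector of $A'$ at $\lambda$. For $\xi$ near $\xi^0$, let $X_\xi$ be the real matrix that sends each $e_\lambda$ to $v_\lambda$ and is the identity on $\operatorname{ran}\Pi$. For a second list $\xi'=(\mu'_\lambda,v'_\lambda)_\lambda$, define
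$$\vartheta(\xi)=\Big[X_\xi\Big(A'+\sum_\lambda(\mu_\lambda-\lambda)P_\lambda\Big)X_\xi^{-1}\quad B'\Big],\qquad \Phi(\xi,\xi')=\Big(\mu'_\lambda+\mu_\lambda-\lambda,\ \frac{X_\xi v'_\lambda}{l_\lambda^\top X_\xi v'_\lambda}\Big)_\lambda .$$

Let $\xi'\in Z:=Z_t(A',-\sigma)$. Since $A'-\mu'_\lambda I$ is uniformly invertible on $\ker P_\lambda$, we have $\|(I-P_\lambda)v'_\lambda\|\le C|\lambda|^{-t}e^{-\sigma t}$. Thus $\Phi(\xi,\xi')$ consists of approximate eigenpairs of $\vartheta(\xi)_A$, with residuals of that order. For large $t$, every system of $\mathcal O$ with eigenpairs $\Phi(\xi,\xi')$ therefore lies in $\mathcal N(\vartheta(\xi))$.

Both $\Phi(\cdot,\xi^0)$ and $\Phi(\xi^0,\cdot)$ are the identity. Choose a ball $\Xi_1$ around $\xi^0$ on which $\|\vartheta(\xi)-\theta'\|\le\sigma$ and both partial maps of $\Phi$ are injective with Jacobians in $[1/2,2]$. Then shrink $\Xi\subset\Xi_1$ and $\mathcal O$ so that, for each $\xi'\in\Xi$, the set $\Phi(\Xi_1,\xi')$ contains the eigenpairs of all systems in $\mathcal O$. Changing variables first in $\xi$ and then in $\xi'$,
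$$\operatorname{vol}(Z)\int\psi\,d\theta\le C\int_{\Xi_1}\!\int_Z\!\int\psi(\Phi(\xi,\xi'),\omega)\,d\omega\,d\xi'\,d\xi\le C\sup_{\xi\in\Xi_1}\int_{\mathcal N(\vartheta(\xi))}\psi\,d\theta .$$
By (8), Lemma 2 and $\delta\le e^{-rt}$, we get $\int\psi\,d\theta\le Ce^{-t(r-r'-C\sigma)}$. This tends to zero when $\sigma$ is small. Lemma 1 and dominated convergence remove the restriction to $\mathcal G_t$, and we obtain:

**Proposition 1.** *Let $\theta^0$ be generic, $M^0$ an information matrix, and $r>D(\theta^0,M^0)$. There is a neighborhood $\mathcal W$ of $(\theta^0,M^0)$ such that every family of $(\epsilon,\delta)$-correct algorithms satisfies, with $t=\lfloor r^{-1}\log(1/\delta)\rfloor$,*
$$\lim_{\delta\to0}\mathbb P\big(\tau_\delta\le t,\ (\theta,M_t)\in\mathcal W\big)=0.$$

### D. A Matching Stopping Rule

By (5), mixing likelihoods over a single smooth prior costs about $dHt$ in log-likelihood. To pay only $ht$, we test each candidate $\theta'$ against a prior of its own.

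Enumerate the balls $\mathcal O_1,\mathcal O_2,\dots$ of parameters with rational centers and radii, and set
$$\mathcal N_t(\theta')=\{\vartheta:\|(\vartheta_A-A')(\vartheta_A)^t\|\le t^2\},\qquad \pi_{t,\theta'}=\frac\pi2+\sum_{i\ge1}2^{-i-1}\operatorname{Unif}\big(\mathcal O_i\cap\mathcal N_t(\theta')\big),$$
omitting sets of zero volume. Define
$$\mathcal C_t=\Big\{\theta':\int\frac{f_\vartheta}{f_{\theta'}}\,\pi_{t,\theta'}(d\vartheta)<\frac{2t^2}\delta\Big\},\qquad \tau=\inf\{t\ge1:\operatorname{rad}\mathcal C_t\le\epsilon\}.\tag{9}$$
The estimate is the center of the smallest ball containing $\mathcal C_\tau$, or zero if this set is empty. Under $\mathbb P_{\theta'}$, the integral has mean at most one. Markov's inequality and $\sum_t1/(2t^2)<1$ show that the rule is $(\epsilon,\delta)$-correct under every policy.

Now fix a generic $\theta$ and $0<r<D(\theta,M)$. In particular, $M$ is nondegenerate.

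**The radius of $S_r$ is less than $\epsilon$.** Suppose that it equals $\epsilon$, and take $r'\in(r,D(\theta,M))$. Some closed $\epsilon$-ball contains $S_{r'}$. The compact set $S_r$ meets its boundary in at least two points, since otherwise a smaller ball would contain $S_r$. It suffices to find a segment in $\mathrm{Alt}(\theta)$, centered at one of these points $\theta'$, along which $h$ is constant. Indeed, a short piece of it would lie in $S_{r'}$ and leave the ball.

If $p\ge1$, vary $B'$. If $\Lambda$ is empty, any segment works. If $p=0$ and $|\Lambda|=d$, then $\mathrm{Alt}(\theta)$ is a single point and the situation cannot arise. In the remaining case, choose a contact point $A'$ that is not a multiple of $I$, and a real $v\ne0$ with $v^\top e_\lambda=0$ for all $\lambda$. If $v^\top a=v^\top A'a=0$ and $av^\top$ does not commute with $A'$, then conjugating $A'$ by $I+sav^\top$, $s\in\mathbb R$, traces the required line.

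- If $v$ is not a left eigenvector of $A'$, any $a\neq0$ in the unstable subspace of $A$ qualifies.
- If $v^\top A'=cv^\top$, any $a\perp v$ with $A'a\ne ca$ qualifies. If there is none, then $A'=cI+av^\top$ with $0\ne a\perp v$, and rescaling $a$ gives the segment.

**The confidence sets approach $S_r$.** Consider any sequence of times $t\to\infty$, risks with $\log(1/\delta)\le rt$, and trajectories in $\mathcal G_t$ with $M_t\to M$. Let $\theta'_t\in\mathcal C_t$. We claim that $(\theta'_t)$ is bounded and that its limit points lie in $S_r$.

Let $\mathcal K_t$ be the set of systems whose eigenpairs are within $t^{-1}|\lambda|^{-t}$ of $(\lambda,e_\lambda)$, and whose coordinate $\omega$ is within $t^{-1}$ of that of $\theta$. Its volume is $e^{-dHt+O(\log t)}$. For $\vartheta\in\mathcal K_t$, the difference $\vartheta-\theta$ has norm $O(1/t)$ and $m=O(t^{-1}\log t)$, so (4) gives $L_t(\vartheta)\le1$. By (9),
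$$L_t(\theta'_t)\le rt-\log\pi_{t,\theta'_t}(\mathcal K_t)+O(\log t).\tag{10}$$

The component $\pi/2$ shows that the right side is $O(t)$. For $\Delta=\theta'_t-\theta$, we also have $L_t(\theta'_t)\ge N^2/2-\sqrt{2dt}\,N$. Hence $N=O(\sqrt t)$, and (6) yields
$$\|\Delta\|\le C,\qquad m\le C\sqrt t,\qquad \|(A'_t-\lambda I)e_\lambda\|\le Ct^{3/2}|\lambda|^{-t}.\tag{11}$$
Pass to a subsequence with $\theta'_t\to\theta'$. Then $\theta'\in\mathrm{Alt}(\theta)$, and (4) gives $L_t(\theta'_t)\ge tK(\theta')-o(t)$.

For $\vartheta\in\mathcal K_t$, the spectral decomposition of $(\vartheta_A)^t$ and (11) give $\|(\vartheta_A-A'_t)(\vartheta_A)^t\|\le Ct^{3/2}$. So $\mathcal K_t\subset\mathcal N_t(\theta'_t)$ for large $t$.

Next, fix $\sigma>0$ and a sufficiently small ball $\mathcal O_i$ containing $\theta$ in its interior. The eigenpairs of any system in $\mathcal O_i\cap\mathcal N_t(\theta'_t)$ satisfy $\|(A'_t-\mu_\lambda I)v_\lambda\|\le Ct^2|\mu_\lambda|^{-t}$, and thus lie in $Z_t(A'_t,\sigma)$. Lemma 2 now gives
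$$\pi_{t,\theta'_t}(\mathcal K_t)\ge e^{-t(h(\theta')+C\sigma)-O(\log t)}.$$
Inserting this in (10) and letting $\sigma\to0$, we find $J(\theta')\le r$, as claimed.

Since $\operatorname{rad}S_r<\epsilon$, we have $\operatorname{rad}\mathcal C_t\le\epsilon$ eventually along every such sequence. This proves:

**Proposition 2.** *The rule (9) is $(\epsilon,\delta)$-correct under every policy. Let $\theta$ be generic and $0<r<D(\theta,M)$. There are $\sigma>0$ and $t_0$, independent of the policy and of $\delta$, such that $\tau\le t$ on $\mathcal G_t\cap\{\|M_t-M\|\le\sigma\}$ whenever $t\ge\max\{t_0,r^{-1}\log(1/\delta)\}$.*

## V. Sample Complexity for Controlled Systems

### A. What the Controller Sees

For a generic system, let
$$b(z)=\sum_{i\ge0}b_iz^i=\pm\prod_{\lambda\in\Lambda}\frac{1-\lambda z}{\lambda-z},$$
with the sign chosen so that $b_0=e^{-H}$. The coefficients are real and decay geometrically, and $|b|=1$ on the unit circle. Extend the noise independently to negative times. Then
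$$\nu_s=\sum_{i\ge0}b_iw_{s-i}\quad\text{is i.i.d. }\mathcal N(0,I_d),\qquad\text{and}\qquad w_s=\sum_{i\ge0}b_i\nu_{s+i}.\tag{12}$$
When $\Lambda$ is not empty, recovering $w_s$ requires future values of $\nu$. We show that what a learner observes is asymptotically $\nu$.

Under $\mathbb P$ and given $\mathcal F_s$, the rows of $\theta$ are independent Gaussian vectors with covariance $V_s^{-1}$, and $\theta$ has mean $\bar\theta_s=\sum_{j<s}x_{j+1}z_j^\top V_s^{-1}$. This holds for every policy, because the likelihood is quadratic in $\theta$. The normalized prediction error
$$\tilde\nu_s=c_{s,0}(x_{s+1}-\bar\theta_sz_s),\qquad c_{s,0}=(1+z_s^\top V_s^{-1}z_s)^{-1/2},$$
is therefore $\mathcal N(0,I_d)$ and independent of $\mathcal F_s$.

Put $c_{s,i}=-c_{s,0}z_{s-i}^\top V_s^{-1}z_s$ for $1\le i\le s$, and $c_{s,i}=0$ for $i>s$. Direct computation gives
$$\mathbb E[w_{s-i}\tilde\nu_s^\top\mid\mathcal F_s]=c_{s,i}I,\qquad \sum_ic_{s,i}^2\le1,\qquad \Big\|\sum_{i\le s}c_{s,i}z_{s-i}\Big\|=c_{s,0}\|V_s^{-1}z_s\|\le1.\tag{13}$$

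We first prove that the sequence $c_s=(c_{s,i})_i$ approaches $b$ in $\ell^2$, on average over $s$. Since $b(\infty)=1/b_0$, partial fractions give $1-b_0b(z)=\sum_\lambda a_\lambda/(1-z/\lambda)$ for some constants $a_\lambda$. Pairing the coefficients with $c_s$,
$$c_{s,0}-b_0\langle c_s,b\rangle=\sum_\lambda a_\lambda\sum_ic_{s,i}\lambda^{-i}.$$
On $\mathcal G_t$, (2) and (13) bound each inner sum by $C\min(1,t^2|\lambda|^{-s})$. The average of this bound over $s<t$ tends to zero. Also, $e^Hc_{s,0}\ge1+H+\log c_{s,0}$ and $\sum_{s<t}\log c_{s,0}=-\frac12\log\det V_t$. By (5),
$$\frac1t\sum_{s<t}\langle c_s,b\rangle\ge1+H-\frac{\log\det V_t}{2t}-o(1)=1-o(1).$$
As $\|c_s\|\le\|b\|=1$, Lemma 1 and dominated convergence yield $\frac1t\sum_{s<t}\mathbb E\|c_s-b\|^2\to0$, uniformly over policies.

Now truncate the sum defining $\nu_s$ at a fixed lag $j$, and replace $b_i$ by $c_{s,i}$ for $i\le j$. By (13) and Hölder's inequality,
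$$\mathbb E\langle\tilde\nu_s,\nu_s\rangle\ge d\,\mathbb E\sum_{i\le j}c_{s,i}^2-C_j\big(\mathbb E\|c_s-b\|^2\big)^{1/2}-d\Big(\mathbb E\sum_{i>j}b_i^2\Big)^{1/2}.$$
Average over $s<t$, and let $t\to\infty$ and then $j\to\infty$. The right side tends to $d$. Since $\mathbb E\|\tilde\nu_s\|^2=\mathbb E\|\nu_s\|^2=d$, we conclude:

**Lemma 3.** *Uniformly over policies, $\frac1t\sum_{s<t}\mathbb E\|\tilde\nu_s-\nu_s\|^2\to0$.*

### B. Achievable Information Matrices

**Definition 3.** A *design* is the law of a stationary process $(\nu_s,u_s)_{s\in\mathbb Z}$ in which $u_s\in\mathcal U$, and $\nu_s$ is $\mathcal N(0,I_d)$ and independent of $((\nu_j)_{j<s},(u_j)_{j\le s})$. It is *open-loop* if the processes $u$ and $\nu$ are independent.

The set $\mathcal Q$ of designs is convex. It is also weakly compact, because its marginals are tight and independence passes to weak limits. Lagged second moments are continuous on $\mathcal Q$, by uniform integrability.

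Given $Q\in\mathcal Q$, define $w$ from $\nu$ by (12), and let $y_s=\sum_{i\ge0}A^i\Pi(Bu_{s-1-i}+w_{s-1-i})$. Let $M(\theta,Q)$ be the second moment matrix of $(y_0,u_0)$.

This matrix has a causal description. Put $F=\sum_ib_iA^i\Pi$. In the noise-driven part of $y_s$, the coefficient of $\nu_{s-1-j}$ is $A^jF$ for $j\ge0$. So $y_s$ is the sum of the stationary solution of
$$\hat y_{s+1}=A\hat y_s+\Pi Bu_s+F\nu_s,\qquad \hat y_s\in\operatorname{ran}\Pi,\tag{14}$$
and a linear function of $(\nu_j)_{j\ge s}$. The latter is independent of $(\hat y_s,u_s)$. The noise-driven parts of $y_s$ and $\hat y_s$ have covariances $\Gamma$ and $F\Gamma F^\top$. Hence
$$M(\theta,Q)=\mathbb E_Q\begin{bmatrix}\hat y_0\\u_0\end{bmatrix}\begin{bmatrix}\hat y_0\\u_0\end{bmatrix}^\top+\begin{bmatrix}\Gamma-F\Gamma F^\top&0\\0&0\end{bmatrix}.\tag{15}$$

For an open-loop design, this equals $\operatorname{diag}(\Gamma,0)+M^u$, where $M^u$ is the second moment matrix of $(y_0,u_0)$ without noise. In particular, the open-loop design $Q_0$ with i.i.d. uniform inputs gives a nondegenerate matrix.

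We now relate designs to policies. Let $\chi_s=(\tilde\nu_s,u_s)$. Let $R_t$ be the list of empirical moments $\frac1t\sum_{j\le s<t}\chi_s\chi_{s-j}^\top$, $j\ge0$, and let $R(Q)$ be the corresponding list under $Q$. For any sequence of policies and of possibly random designs $Q_t$, we have, in $\mathbb P$-probability,
$$R_t-R(Q_t)\to0\ \text{ entrywise}\quad\Longrightarrow\quad M_t-M(\theta,Q_t)\to0.\tag{16}$$
Indeed, by (12) and up to a geometrically decaying transient, $\zeta_s$ is the output of a two-sided linear filter applied to $(\nu,u)$. It is the filter that defines $M(\theta,Q)$, and its coefficients decay geometrically. Given $\theta$, truncating it at a large lag changes both matrices little in $L^1$, uniformly over policies and designs. After truncation, and up to boundary terms of order $1/t$, both are the same linear function of finitely many lagged moments. In these moments, Lemma 3 allows us to replace $\nu$ by $\tilde\nu$.

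**No policy produces other matrices.** Take any sequence of policies, one for each horizon $t$, realized on one probability space. Consider the averages
$$\frac1t\sum_{j\le s<t}\big(g(\tilde\nu_s)-\mathbb Eg(\tilde\nu_s)\big)\,\varphi(u_s,\chi_{s-1},\dots,\chi_{s-j}),$$
where $g$ and $\varphi$ range over countable measure-determining families of bounded continuous functions. Include also $g=\|\cdot\|^4$ with $\varphi=1$. These are martingale averages with variance $O(1/t)$, so every subsequence has a further subsequence along which they all tend to zero almost surely.

Along it, consider the empirical law of the $t$ shifts of $(\chi_s)_{0\le s<t}$, padded by a constant. These laws are tight, with bounded fourth moments. Their limit points are stationary and satisfy the independence condition of Definition 3. So the distance from $R_t$ to $R(\mathcal Q)$, in a metric for entrywise convergence, tends to zero in probability. We may thus apply (16) with a nearest design $Q_t$.

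**Every design can be implemented.** Let $\theta\mapsto Q(\theta)$ be measurable, and let $n$ be an integer. The policy is as follows.

1. Apply i.i.d. uniform inputs for $n$ steps, and draw $\tilde\theta$ from the Gaussian posterior.
2. Split the remaining time into blocks of length $n$. Draw each input from its conditional law under $Q(\tilde\theta)$, given the earlier pairs $(\nu,u)$ of the same block, with $\tilde\nu$ in place of $\nu$.

In the first phase, $M_n\to M(\theta,Q_0)$ by the law of large numbers. So (6) gives $\mathbb E\|\tilde\theta-\theta\|^2=2d\,\mathbb E\operatorname{tr}V_n^{-1}\to0$. Both $\theta$ and $\tilde\theta$ have law $\pi$. By Lusin's theorem, the distance between $Q(\tilde\theta)$ and $Q(\theta)$ then tends to zero in probability.

Since $\tilde\nu_s$ is standard Gaussian and independent of $\mathcal F_s$, the blocks are i.i.d. given the first phase, and each has the law of $n$ steps of $Q(\tilde\theta)$. Each entry of lag $j$ in $R_t-R(Q(\tilde\theta))$ therefore has $L^1$ norm $O(j/n+\sqrt{n/t})$. Together with (16), this establishes our first main result.

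**Theorem 1.** *Consider (1) with inputs in $\mathcal U$, and let $\theta$ be drawn from any density. Let $\mathcal M(\theta)=\{M(\theta,Q):Q\in\mathcal Q\}$ be the compact convex set described by (14) and (15).*

*(i) For any sequence of policies indexed by the horizon $t$, $\operatorname{dist}(M_t,\mathcal M(\theta))\to0$ in probability.*

*(ii) For any measurable choice $Q(\theta)$, the above policies satisfy $M_t\to M(\theta,Q(\theta))$ in probability as $n\to\infty$ and $t/n\to\infty$.*

### C. Optimizing the Excitation

Propositions 1 and 2 and Theorem 1 lead to the constant
$$T^\star(\theta)=\frac1{D^\star(\theta)},\qquad D^\star(\theta)=\sup_{Q\in\mathcal Q}D\big(\theta,M(\theta,Q)\big).\tag{17}$$
We first check that it is finite, by showing that $h$ never exceeds $K$. The filter $b$ is what makes this true under feedback.

Fix a design and an alternative $\theta'=\theta+\Delta$. With $\zeta_0=(y_0,u_0)$, define, for $|z|<1$,
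$$G(z)=I-\Delta\sum_{i\ge1}\mathbb E_Q[\zeta_0w_{-i}^\top]z^i .$$
By (12), $\sum_{i\ge1}\mathbb E_Q[u_0w_{-i}^\top]z^i=b(z)\sum_{i\ge1}\mathbb E_Q[u_0\nu_{-i}^\top]z^i$. Every contribution of the inputs to $G$ thus carries the factor $b$, and vanishes at $z=1/\lambda$. Since $\Delta_A\Pi=\Delta_A$, at these points $G$ coincides with
$$G_0(z)=(I-zA'\Pi)(I-zA\Pi)^{-1}.$$

Every vector $a$ with $a^\top A'=\lambda a^\top$ and $a^\top e_\lambda=0$ is a left null vector of $G_0(1/\lambda)$. Such vectors form a space of dimension at least $g_\lambda-1$. The dimension is $g_\lambda$ if $n_\lambda\ge2$, because then $e_\lambda\in\operatorname{ran}(A'-\lambda I)$. In both cases, $\det G$ has a zero of order at least $g_\lambda-1/n_\lambda$ at $1/\lambda$. Also, $\det G(0)=1$.

Write $\oint$ for the limit of averages over circles whose radius increases to one. Then
$$K(\theta')\ \ge\ \tfrac12\oint\big(\|G\|^2-d\big)\ \ge\ \oint\log|\det G|\ \ge\ h(\theta').$$
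The first step is Bessel's inequality. The second applies $(s^2-1)/2\ge\log s$ to the singular values of $G$. The third is Jensen's formula.

For the design $Q_0$, we have $G=G_0$, and equality forces $G_0$ to be unitary on the unit circle. There, $(I-zA'\Pi)^*(I-zA'\Pi)=(I-zA\Pi)^*(I-zA\Pi)$, and the coefficients of $z$ give $A'\Pi=A\Pi$. Hence $A'=A$, so $h=K=0$ and $\theta'=\theta$. The compact sets $S_r$ of this design therefore shrink to $\{\theta\}$ as $r\downarrow0$.

**Lemma 4.** *For generic $\theta$ and every design, $J\ge0$ on $\mathrm{Alt}(\theta)$. For $Q_0$, $J$ vanishes only at $\theta$, and $D(\theta,M(\theta,Q_0))>0$. In particular, $T^\star(\theta)<\infty$.*

**Lower bound.** Fix $r>0$, and let $t=\lfloor r^{-1}\log(1/\delta)\rfloor$. Let $\mathcal W$ be the union of the open neighborhoods that Proposition 1 attaches to the pairs with $D(\theta^0,M^0)<r$. A compact subset of $\mathcal W$ is covered by finitely many of them. So the probability that $\tau_\delta\le t$ while $(\theta,M_t)$ lies in this subset tends to zero.

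If $D^\star(\theta)<r$, then $\mathcal W$ contains the compact set $\{\theta\}\times\mathcal M(\theta)$. Exhaust $\mathcal W$ by compact sets, each contained in the interior of the next, and apply Theorem 1(i). This gives
$$\mathbb P\big(\tau_\delta\le r^{-1}\log(1/\delta),\ T^\star(\theta)>r^{-1}\big)\to0 .$$
Since $T^\star$ is almost surely finite, finitely many values of $r$ cover its range to any precision, outside an event of arbitrarily small probability.

**Upper bound.** The map $M\mapsto D(\theta,M)$ is lower semicontinuous on information matrices. This is clear at a degenerate $M$. Near a nondegenerate $M$, we have $M'\succeq(1-s)M$ with $s$ small. As $h\le dH$, the set $S_r$ of $M'$ is then contained in the set $S_{r+O(s)}$ of $M$.

The supremum in (17) can therefore be taken over a fixed countable dense subset of $\mathcal Q$. Given $\eta>0$, let $Q(\theta)$ be its first element with $1/D(\theta,M(\theta,Q))<T^\star(\theta)+\eta$. Run the policy of Theorem 1(ii) with $n=\lceil\sqrt{\log(1/\delta)}\rceil$, and stop by (9). Apply Proposition 2 at $t=\lceil r^{-1}\log(1/\delta)\rceil$, for rational $r$. With Lemma 1 and Theorem 1(ii), it shows that
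$$\mathbb P\big(\tau_\delta>(T^\star(\theta)+\eta)\log(1/\delta)\big)\to0 .$$
Finally, let $\eta$ decrease to zero slowly enough with $\delta$.

We also return to uniform inputs from time $n^3$ on. This does not affect the limit. By Lemma 4 and Proposition 2, it makes $\tau_\delta$ almost surely finite on every generic system. We have established our second main result.

**Theorem 2.** *Consider (1) with inputs in $\mathcal U$, fix $\epsilon>0$, and let $\theta$ be drawn from any density.*

*(i) For every family of $(\epsilon,\delta)$-correct algorithms, with arbitrary feedback, and every $\eta>0$, the probability that $\tau_\delta\le(T^\star(\theta)-\eta)\log(1/\delta)$ tends to zero as $\delta\to0$.*

*(ii) There is a family of $(\epsilon,\delta)$-correct algorithms, which does not depend on the density and stops almost surely on every generic system, such that*
$$\frac{\tau_\delta}{\log(1/\delta)}\longrightarrow T^\star(\theta)\quad\text{in probability.}$$

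Part (i) cannot be required at every individual system. Adding an atom at one chosen $\theta$ to the priors in (9) removes $h$ from the proof of Proposition 2 at that system. The last example below shows that this can make a difference.

### D. Simplified Expressions

For a design $Q$, define
$$\gamma(\theta,Q)=\min\big\{aM(\theta,Q)a^\top:\ a\in\mathbb R^{1\times(d+p)},\ \|a\|=1,\ a_Ae_\lambda=0\ \text{ for all }\lambda\in\Lambda\big\},$$
with $\min\emptyset=\infty$. For stable systems, this is $\lambda_{\min}(M(\theta,Q))$. We compare three values:

- $\gamma^\star$, the maximum over all designs;
- $\gamma^{\rm ol}$, the maximum over open-loop designs;
- $\gamma^{\rm or}$, the maximum over all designs when $b$ is replaced by $1$, so that the inputs react to the noise itself.

The oracle problem that defines $\gamma^{\rm or}$ is the stationary form of the control problem of [1], with the explosive directions removed.

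The set $\{K\le r\}$ is an ellipsoid of radius $\sqrt{2r/\gamma}$, contained in $S_r$. Hence $D\le\epsilon^2\gamma/2$, with equality when $h\equiv0$.

To treat small $\epsilon$, mix a design attaining $\gamma^\star$ with $Q_0$, giving weight $s>0$ to the latter. By Lemma 4 and compactness of its sublevel sets, the resulting $J$ is bounded away from zero on the closed set $\{h>0\}$. So $S_r=\{K\le r\}$ for small $r$, and $D\ge(1-s)\epsilon^2\gamma^\star/2$ for small $\epsilon$.

It remains to order the three values. Under a design, $w_s$ is a linear function of $(\nu_j)_{j\ge s}$. It is uncorrelated with the parts of the earlier $w_i$ that involve these Gaussian variables. So it is independent of $((w_i)_{i<s},(u_i)_{i\le s})$. The law of $(w,u)$ is thus itself a design, and $\gamma^\star\le\gamma^{\rm or}$.

Splitting the state into its responses to noise and to inputs shows that every oracle matrix is at most $2(\operatorname{diag}(\Gamma,0)+M^u)$. This is twice the matrix of the open-loop design with the same input law. Lastly, if $F=0$, then (15) equals this open-loop matrix.

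**Corollary 1.** *For generic $\theta$, we have $T^\star\ge2/(\epsilon^2\gamma^\star)$, with equality if $A$ is stable, and $\epsilon^2T^\star\to2/\gamma^\star$ as $\epsilon\to0$. Moreover,*
$$\gamma^{\rm ol}\le\gamma^\star\le\gamma^{\rm or}\le2\gamma^{\rm ol}.$$
*If the spectrum of $A$, counted with multiplicities, is invariant under $\lambda\mapsto1/\lambda$, then $F=0$ and $\gamma^\star=\gamma^{\rm ol}$.*

### E. Examples

**Scalar systems.** Let $x_{t+1}=ax_t+\beta u_t+w_t$ and $\mathcal U=[-\bar u,\bar u]$. Here $h\equiv0$. If $|a|>1$, then $\gamma^\star=\bar u^2$.

If $|a|<1$, stationarity gives $(1-a^2)M_{11}=1+2a\beta M_{12}+\beta^2M_{22}$. Let $k=a\beta/(1-a^2)$. Evaluating $M$ on the vectors $(0,1)$ and $(1,-k)$, and using $M_{22}\le\bar u^2$, gives
$$\lambda_{\min}(M)\le\gamma_0:=\min\Big\{\bar u^2,\ \frac{1-a^2+\beta^2\bar u^2}{(1-a^2)^2+a^2\beta^2}\Big\}.$$
Suppose that $M_{22}=\bar u^2$. In the basis formed by these two vectors, the quadratic form $M-\gamma_0I$ has a nonnegative diagonal with a zero entry. So equality holds exactly when its off-diagonal entry vanishes, that is, when $M_{12}=k(\bar u^2-\gamma_0)$.

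A symmetric Markov chain on $\{\pm\bar u\}$ with one-step correlation $\varrho$ gives $M_{12}=\beta\bar u^2\varrho/(1-a\varrho)$. This takes the required value for some $\varrho$ between $0$ and $a$. If $\beta\ne0$, it is strictly monotone on $[-1,1]$, so $\varrho=1$ does not qualify.

**Corollary 2.** *For scalar systems with $|u_t|\le\bar u$, we have $T^\star=2/(\epsilon^2\bar u^2)$ if $|a|>1$, and $T^\star=2/(\epsilon^2\gamma_0)$ if $|a|<1$. In the stable case, a binary Markov input is optimal, and the constant input examined in [1] is strictly suboptimal whenever $\beta\ne0$.*

**A decoupled unstable mode.** Let $\rho>1$, $\mathcal U=[-4,4]$, and
$$A=\begin{bmatrix}\rho&0&0\\0&0&4\\0&1/8&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\\beta\end{bmatrix}.$$
The first coordinate interacts with neither the input nor the other coordinates. Let $Y$ be the noise-driven part of the second coordinate of $y_0$. It is Gaussian with variance $s^2=68/3$. For both the learner and the oracle, stationarity gives, uniformly over designs,
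$$M_{33}=\tfrac{65}{48}+\tfrac\beta3\,\mathbb E[Yu_0]+O(\beta^2).$$

The oracle can take $u_0=4\operatorname{sign}Y$, which gives $\mathbb E[Yu_0]=4s\sqrt{2/\pi}$. At $\beta=0$, the third coordinate is then uncorrelated with the second coordinate and the input. The block of the latter two has eigenvalues at least $16(1-\sqrt{2/\pi})>65/48$. So this design has $\gamma=M_{33}+O(\beta^2)$.

For the learner, $\gamma\le M_{33}$ and $\mathbb E[Yu_0]\le4\hat s\sqrt{2/\pi}$, where $\hat s^2$ is the variance of $\mathbb E[Y\mid\nu_j,\ j<0]$. The covariance of $Y$ with the second coordinate of $\nu_0$ is $\sum_{j\ge0}2^{-j}b_{2j+1}$. It is nonzero, because $b_i=-(1-\rho^{-2})\rho^{1-i}$ for $i\ge1$. Hence $\hat s<s$, and for $\beta>0$,
$$\gamma^{\rm or}-\gamma^\star\ge\tfrac43\sqrt{2/\pi}\,(s-\hat s)\beta-O(\beta^2).$$
Both values are continuous at generic systems, since $\mathcal Q$ is compact.

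**Corollary 3.** *For $d=3$, $p=1$ and $\mathcal U=[-4,4]$, there is a nonempty open set of systems on which $\gamma^\star<\gamma^{\rm or}$. On this set, $T^\star$ exceeds the oracle value $2/(\epsilon^2\gamma^{\rm or})$ by a factor of at least $\gamma^{\rm or}/\gamma^\star>1$, for every $\epsilon$.*

**Uncontrolled saddles.** Let $p=0$, $\epsilon\le1/10$, and $A=\operatorname{diag}(\rho,1/\rho)$, where $\rho>1$ solves $\rho-1/\rho=5\epsilon/2$. Then $\gamma^\star=1/(1-\rho^{-2})$, so $2/(\epsilon^2\gamma^\star)<5/\epsilon$. Up to a factor four, this is the constant given by the gramian bound of [1].

The alternative $A'=\rho I$ lies at distance $5\epsilon/2>2\epsilon$ from $A$, and
$$J(\rho I)=\tfrac12(\rho^2-1)-\log\rho\le(\rho-1)^2<2\epsilon^2 .$$
So $D<2\epsilon^2$. These strict inequalities persist for nearby matrices, with $\rho$ replaced by their unstable eigenvalue in the choice of $A'$.

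**Corollary 4.** *For $d=2$, $p=0$ and each $\epsilon\le1/10$, there is a nonempty open set of systems on which $2/(\epsilon^2\gamma^\star)<5/\epsilon$ while $T^\star>1/(2\epsilon^2)$.*

## VI. Concluding remarks

For Gaussian linear systems with bounded inputs, we have found the first-order sample complexity of identification as $\delta\to0$, for all systems outside sets of vanishing measure, together with policies that attain it. The control problem proposed in [1] gives the answer for stable systems. Instability changes both the experiments that a learner can run and the rate at which it can reject alternatives.

Several questions remain. Our algorithm is correct on non-generic systems, including those with unit roots, but we have not analyzed its stopping time there. We have not quantified how small $\delta$ must be, and the stopping rule (9) is not computationally practical. Finally, bounded inputs can only postpone the explosion of an unstable system. Under an average power constraint, the controller could stabilize some modes and release others, and the optimal experiment may take a different form.
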